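# The Minimum Rank of Linear Dynamic Consensus Controllers and Its Jump under Arbitrarily Small Switching Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many scalar signals the agents of a Multi-Agent System (MAS) must exchange to agree on the trajectories of an observable exosystem with $n$ imaginary eigenvalues. The controllers considered are independent of the graph. They turn the agents into identical, diffusively coupled linear time-invariant systems of any finite order, whose states must synchronize. Let $m_g$ and $m_a$ be the largest geometric and algebraic multiplicities in the exosystem. If every positive coupling strength is allowed, the minimum rank is $\max\{m_g,\lceil m_a/2\rceil\}$ for fixed undirected graphs. It is $m_a$ for fixed directed graphs and for Markov switching among balanced graphs. If only the union of the switched graphs is balanced, it is $n$. When the switching law is unrestricted, this jump occurs with three agents, at every coupling strength, and for arbitrarily small differences between the two weights of a link. Under periodic switching, the obstruction extends to continuously differentiable periodic gains, and to locally exponential consensus of identical smooth nonlinear agents near an equilibrium or periodic orbit. The minima are attained by explicit controllers for heterogeneous input-output linearizable agents with Input-to-State Stable (ISS) internal dynamics.

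## I. Introduction

The rank of a diffusive coupling is the number of scalar signals that each agent has to transmit. A designer would like this number to be small, and would like the controller to work without knowledge of the network. This paper computes the trade-off between these two aims.

For fixed graphs, Tuna [3] showed that detectable, neutrally stable agents can be synchronized through their outputs on every graph with a spanning tree. Further conditions for static couplings are given in [4]. Tegling, Bamieh and Sandberg [5] proved that the standard protocol for integrator chains fails as Laplacian eigenvalues approach zero. This happens from order three on undirected graphs, and from order two on suitable directed graphs. Serial consensus [6] avoids the failure through additional communication.

For switching graphs, low-rank couplings are known to work when the graphs are undirected or balanced [2], [7], [8]. The recent result [9] also assumes undirected links between followers. For general directed switching, Scardovi and Sepulchre [2] transmit a signal of the full state dimension. They observed by simulation that velocity coupling can fail for four harmonic oscillators. The recent directed analysis [10] assumes that the coupling commutes with the system matrix. These works do not decide whether another dynamic controller could use fewer signals.

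Our starting point is the paper of Nguyen [1]. It makes heterogeneous nonlinear agents identical by local dynamic feedback, and proposes a rank-one coupling of arbitrary positive strength for agreement on a constant. For Markov switching, it requires only the union of the graphs to be balanced. We ask what the minimum rank is under these requirements when the agents must agree on ramps, sinusoids or other persistent motions. The answer is as follows.

| Networks to be synchronized | Minimum rank |
|---|---|
| Fixed, sufficiently strong coupling (classical) | $m_g$ |
| Fixed undirected, any strength | $\max\{m_g,\lceil m_a/2\rceil\}$ |
| Fixed directed, any strength | $m_a$ |
| Markov switching, every graph balanced | $m_a$ |
| Markov switching, only the union balanced | $n$ |

The main contribution is the last row, which follows from Theorem 3. For example, one signal carries a bias and $h$ sinusoids over all balanced switching networks. If the two weights of a link may differ by any positive fraction, $2h+1$ signals are necessary, whatever the controller order. Thus the full-state exchange of [2] is optimal for systems with purely imaginary spectrum. Single integrators behave differently, since for them bounded asymmetry preserves convergence [11].

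## II. Preliminaries

### A. Notations and Symbols

We write $\imath$ for the imaginary unit, $\rho(M)$ for the spectral radius, and $\otimes$ for the Kronecker product. Signals are piecewise constant, with finitely many jumps on bounded intervals. The *monodromy* of a periodic linear system is its transition matrix over one period.

A maximal chain of common invariant subspaces puts a family of complex matrices in block triangular form. We call the families of diagonal blocks its *factors*. By Burnside's theorem [13], each factor, together with the identity, generates the full matrix algebra. The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks.

### B. Graph Theory

Agent $i$ listens to agent $j$ with weight $a_{ij}\ge0$. For a graph on $N\ge2$ agents, $\bar L$ denotes the map induced by its Laplacian on $\mathbb R^N/\operatorname{span}\{\mathbf 1\}$. A graph is *rooted* if it has a spanning tree, in which case all eigenvalues of $\bar L$ have positive real part. It is *balanced* if $\sum_j a_{ij}=\sum_j a_{ji}$ for all $i$. It is *$\varepsilon$-symmetric* if
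$$|a_{ij}-a_{ji}|\le\varepsilon(a_{ij}+a_{ji})\quad\text{for all }i,j .$$

A *Markov topology* is a finite irreducible continuous-time Markov chain $\sigma(t)$ with a graph assigned to each state. Different states may carry the same graph. The *union* is obtained by adding the weights over all states. The topology is *jointly rooted* if its union is rooted.

For $0<\varepsilon\le1$, let $\mathcal F_\varepsilon$ consist of five graphs on $\{1,2,3\}$. One is empty. Each of the others has a single link $(i,j)\in\{(1,2),(2,3)\}$, with
$$a_{ij}=\frac{1+\zeta}2,\qquad a_{ji}=\frac{1-\zeta}2,\qquad \zeta=\pm\varepsilon .$$

### C. Consensus of Linear MASs

A *design* is a triple of real matrices $(A,F,H)$, which defines the network
$$\dot x_i=Ax_i-\mu F\sum_j a_{ij}(t)(x_i-x_j),\qquad y_i=Hx_i. \tag{1}$$
Here $\mu>0$ is the coupling strength. The state $x_i$ includes the controller state and may have any finite dimension. The *rank* of the design is $r=\operatorname{rank}F$. Writing $F=BC$ shows that it suffices to transmit $Cx_i\in\mathbb R^r$. The disagreement $\delta$ obeys
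$$\dot\delta=\big(I\otimes A-\mu\bar L(t)\otimes F\big)\delta. \tag{2}$$

The desired common outputs are the signals $Re^{St}w$, $w\in\mathbb R^n$, where $n\ge1$.

- **A1:** $(R,S)$ is observable, and all eigenvalues of $S$ lie on the imaginary axis.

Let $m_g$ and $m_a$ be the largest geometric and algebraic multiplicities of the eigenvalues of $S$.

**Definition 1.** Network (1) *reaches consensus* if $\delta(t)\to0$ for all initial states. For a Markov topology we require $\mathbb E\|\delta(t)\|^2\to0$ for all initial states and modes. A design *generates* $(S,R)$ if every signal $Re^{St}w$ is an output of an uncoupled agent.

The next two lemmas are standard. The first is a form of the internal model principle [12], and the second is Burnside's trace argument.

**Lemma 1.** *If a design generates $(S,R)$ and A1 holds, each eigenvalue of $S$ has at least the same geometric and algebraic multiplicities in $A$.*

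*Proof.* The states $x$ whose free output equals some $Re^{St}w$ form an $A$-invariant subspace. By observability, $x\mapsto w$ is a well-defined linear surjection that intertwines $A$ and $S$. Neither multiplicity increases on passing to an invariant subspace or a quotient. ∎

**Lemma 2.** *A semigroup of matrices that spans $\mathbb C^{d\times d}$, and whose elements satisfy $\rho\le1$, is bounded.*

*Proof.* Choose a basis $\Phi_1,\dots,\Phi_{d^2}$ in the semigroup. The numbers $\operatorname{tr}(\Phi\Phi_j)$ are linear coordinates of $\Phi$, and on the semigroup they have modulus at most $d$. ∎

## III. Minimum-Rank Output Consensus with Fixed Topology

### A. Heterogeneous Nonlinear MASs

Consider nonlinear agents with a common output dimension, under the following assumption.

- **A2:** For each agent, a globally defined local feedback makes every output the end of an integrator chain with its own input. The remaining dynamics is ISS with respect to the states and inputs of these chains.

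As in [1], add integrators until all chains have the same length. Let $\chi$ be a monic Hurwitz polynomial of that degree. Following the reference generator structure of [12], choose the inputs so that
$$\chi\!\left(\tfrac{d}{dt}\right)y_i=R\chi(S)w_i,\qquad \dot w_i=Sw_i-\mu F_0\sum_j a_{ij}(t)(w_i-w_j). \tag{3}$$
This is a design of rank $\operatorname{rank}F_0$ that generates $(S,R)$. If the differences $w_i-w_j$ decay exponentially, deterministically or in mean square, then so do the differences of the chain states. Assumption A2 excludes finite escape of the internal dynamics.

Each upper bound below is obtained by choosing $F_0$, and therefore applies to all such heterogeneous agents. The lower bounds apply to every design (1), whether or not it has the form (3).

### B. The Minimum Rank

**Lemma 3.** *If $r\ge m_a$, then $S$ has a real block triangular form with at most $r$ diagonal blocks, each with simple eigenvalues. If $r\ge\max\{m_g,m_a/2\}$, it has such a form in which each block is cyclic and has eigenvalues of multiplicity at most two.*

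*Proof.* It suffices to build an invariant chain with $r$ steps, some possibly trivial, in each generalized eigenspace. We take a real chain for the eigenvalue $0$ and conjugate chains for $\pm\imath\omega$, and add the chains. Complete flags prove the first claim.

For the second, let $X$ be nilpotent on $W$, with at most $r$ Jordan blocks and $0<\dim W\le2r$. By induction, we only need a cyclic invariant subspace $W_1$ of dimension at most two such that $W/W_1$ has at most $r-1$ blocks and dimension at most $2r-2$.

If $X=0$, take any line. Otherwise take $W_1=\operatorname{span}\{f,Xf\}$ with $f\in\ker X^2\setminus\ker X$. This suffices if there are fewer than $r$ blocks. If there are exactly $r$, one has size at most two, so $\ker X^2\not\subset XW$. Two proper subspaces cannot cover $\ker X^2$, so we may also require $f\notin XW$. The quotient then has $\dim W/(XW+W_1)=r-1$ blocks. ∎

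**Theorem 1.** *Under A1, the least rank of a design that generates $(S,R)$ and reaches consensus is*

1. *$m_g$, if this is required whenever $\mu\operatorname{Re}\lambda\ge1/2$ for all eigenvalues $\lambda$ of $\bar L$;*
2. *$\max\{m_g,\lceil m_a/2\rceil\}$, if it is required for all fixed connected undirected graphs and all $\mu>0$;*
3. *$m_a$, if it is required for all fixed rooted graphs and all $\mu>0$.*

*Proof.* On a fixed graph, consensus means that $A-\lambda F$ is Hurwitz for each eigenvalue $\lambda$ of $\mu\bar L$. Hence $F$ is injective on each eigenspace of $A$ with an imaginary eigenvalue, and $r\ge m_g$ by Lemma 1.

The upper bound in part 1 is the classical Riccati design (see [4]). Choose $C$ with $m_g$ rows and $(C,S)$ observable. Let $P\succ0$ solve $SP+PS^T-PC^TCP+I=0$, and put $F_0=PC^TC$. Then $(S-\lambda F_0)P+P(S-\lambda F_0)^*\preceq-I$ for $\operatorname{Re}\lambda\ge1/2$.

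*Lower bounds in parts 2 and 3.* By Lemma 1, $A$ has an eigenvalue $\imath\omega$ of algebraic multiplicity at least $m_a$. The polynomial $\det(\imath\omega I-A+\lambda F)$ is nonzero and has degree at most $r$ in $\lambda$. The eigenvalues of $A-\lambda F$ that tend to $\imath\omega$ as $\lambda\to0$ therefore have Puiseux expansions
$$s_j(\lambda)=\imath\omega+c_j\lambda^{\kappa_j}(1+o(1)),\qquad c_j\ne0,\quad \kappa_j>0,\quad \sum_j\kappa_j\le r.$$

Suppose that $\kappa_j$ has reduced denominator $k$. Continuation around $\lambda=0$ multiplies the leading term by every $k$th root of unity. Along a ray on which $A-\lambda F$ is Hurwitz, these $k$ equally spaced terms lie in the closed left half-plane. Hence $k\le2$.

Two agents give the ray $\lambda>0$. Thus $\kappa_j\ge1/2$ and $m_a\le2r$.

If $\kappa_j=1/2$, the terms $\pm c_j\lambda^{1/2}$ must be imaginary, so $c_j^2\lambda<0$. This holds on only one ray. The directed cycle on three agents gives the two rays $\arg\lambda=\pm\pi/6$. In part 3 we therefore have $\kappa_j\ge1$ and $m_a\le r$.

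*Upper bounds in parts 2 and 3.* Apply Lemma 3. A diagonal block $S_k$ has characteristic polynomial $\alpha\beta$, where $\alpha$ has simple imaginary roots and $\beta$ divides $\alpha$. Since $S_k$ is cyclic, there are a real column $b_k$ and row $c_k$ with
$$c_k(sI-S_k)^{-1}b_k=\frac{\alpha'}{\alpha}\Big(1+\frac{\beta'}{\beta}\Big).$$
Put $F_0=\operatorname{diag}(b_kc_k)$. The block $S_k-\lambda b_kc_k$ has characteristic polynomial $\alpha\beta+\lambda\alpha'(\beta+\beta')$.

For $\lambda\ne0$, this polynomial does not vanish at a root of $\alpha$. Indeed $\alpha'\ne0$ there, and either $\beta=0\ne\beta'$ or $\beta'/\beta$ is imaginary. At every other point of the closed right half-plane, $\alpha'/\alpha$ and $\beta'/\beta$ have nonnegative real parts. A zero at such a point would give
$$\frac{\alpha'}{\alpha}=-\frac1{\lambda(1+\beta'/\beta)} .$$
The right side has negative real part if $\lambda>0$, which proves part 2. In part 3 we have $\beta=1$, and the same holds whenever $\operatorname{Re}\lambda>0$. ∎

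**Remark 1.** Proposition 1 of [1] asserts consensus at every $\mu>0$ for controllable agents with real nonpositive eigenvalues. By part 3, it needs a further hypothesis: a double integrator has one input and $m_a=2$. The rank-one design of [1] has a simple eigenvalue at zero and is unaffected.

## IV. Minimum-Rank Output Consensus under Balanced Switching Topology

We first transfer instability from periodic to Markov switching, using Erlang's method of stages.

**Lemma 4.** *Suppose that a periodic sequence of graphs gives (2) a monodromy $\Phi$ with $\rho(\Phi)>1$. Then consensus fails for a Markov topology made of these graphs and their reversals. Its union is undirected, and remains so when weighted by the stationary distribution.*

*Proof.* Let the $j$th graph have duration $\tau_j$ and system matrix $M_j$ in (2), and put $\tau=\sum_j\tau_j$. Form a cyclic chain in which this graph occupies $\ell$ consecutive states, each with exit rate $\ell/\tau_j$. Write $\gamma_l$ and $M_{(l)}$ for the rate and matrix of state $l$. The moments $z_l=\mathbb E[\delta\,1_{\{\sigma=l\}}]$ satisfy [14]
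$$\dot z_l=(M_{(l)}-\gamma_lI)z_l+\gamma_{l-1}z_{l-1}.$$
For $\eta$ in a bounded set and large $\ell$, elimination around the cycle shows that $\eta$ is an eigenvalue of this system exactly when
$$\det\Big(I-\prod_j\big(I-\tfrac{\tau_j}{\ell}(M_j-\eta I)\big)^{-\ell}\Big)=0,$$
with later factors on the left. As $\ell\to\infty$, the determinant converges locally uniformly to $\det(I-e^{-\eta\tau}\Phi)$. The limit has an isolated zero with positive real part. By Hurwitz's theorem, the moment system is exponentially unstable for large $\ell$.

Now add a copy of the chain with all graphs reversed, and join corresponding states in both directions at a common small rate. The unstable eigenvalue persists, and symmetry gives the claims on the union. The moments of deterministic initial conditions span the moment space. For one of them the moments are therefore unbounded, and so is $\mathbb E\|\delta\|^2\ge\|z_l\|^2$. ∎

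Any additional graphs can be inserted for short times without destroying $\rho(\Phi)>1$. We use this to make the union rooted.

**Theorem 2.** *Under A1, there is a design of rank $m_a$ that generates $(S,R)$ and reaches consensus for every $\mu>0$ and every jointly rooted Markov topology of balanced graphs. No smaller rank is possible, even for one given $\mu$, two agents and undirected graphs.*

*Proof.* Consider two agents whose link has weight $0$ or $1/2$. By Lemma 4, all products of the matrices $e^{At}$ and $e^{(A-\mu F)t}$, $t\ge0$, have $\rho\le1$. On each factor of $\{A,F\}$ they span the full algebra, so they are bounded by Lemma 2. The imaginary eigenvalues of each diagonal block of $A$ are therefore semisimple.

Consensus with a permanent link makes $A-\mu F$ Hurwitz. Hence each block of $F$ is injective on each of the corresponding eigenspaces. Adding over the factors and using Lemma 1 gives $r\ge m_a$.

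For the construction, use the first part of Lemma 3, in a basis where each diagonal block $S_k$ is skew-symmetric. Choose $b_k$ with $(b_k^T,S_k)$ observable, and put $F_0=\operatorname{diag}(b_kb_k^T)$. Consider one diagonal block in isolation, and let $e_i$ be the deviation of agent $i$ from the mean. Balance gives the usual passivity identity
$$\frac d{dt}\sum_i\|e_i\|^2=-\mu\sum_{i,j}a_{ij}(t)\big(b_k^T(e_i-e_j)\big)^2 .$$

Suppose that every mode is active for a positive time during $[0,1]$. If the norm is conserved on that interval, the coupling vanishes throughout it. Observability then gives $e_i(0)=e_j(0)$ on every edge of the union, so $e=0$.

The transition matrix $\Phi_k$ is thus always nonexpansive. From every initial mode, it is a strict contraction on $[0,1]$ with positive probability. The Markov property yields $c,\gamma>0$ such that
$$\mathbb E\big[\|\Phi_k(t,s)\|^2\,\big|\,\sigma|_{[0,s]}\big]\le ce^{-\gamma(t-s)}. \tag{4}$$
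Variation of constants and Minkowski's inequality, applied block by block, give exponential mean-square decay for the triangular system. ∎

## V. Minimum-Rank Output Consensus under Unbalanced Switching Topology

### A. An Obstruction with Three Agents

In this subsection, $A$ and $F$ in (1) may depend periodically on time.

**Theorem 3.** *Let $A(t)$ and $F(t)$ be $C^1$ and $T$-periodic. Let $n_A$ be the number of Floquet multipliers of $\dot x=A(t)x$ of modulus at least one, counted with algebraic multiplicity. Suppose that $\operatorname{rank}F(t)<n_A$ for all $t$. Then, for every $\mu>0$ and $0<\varepsilon\le1$, at least one of the following holds.*

- **(a)** *Three agents diverge exponentially. That is, (2) has a monodromy with $\rho>1$ for some signal in $\mathcal F_\varepsilon$ that uses all five graphs and whose period is a multiple of $T$.*
- **(b)** *There are a multiple $T'$ of $T$ and an open interval $J\subset(0,T')$ such that no network whose links are active only in $\Omega=\bigcup_{l\ge0}(J+lT')$ reaches consensus.*

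*If $A$ and $F$ are real analytic, in particular if they are constant, then either (a) holds or no network at all reaches consensus.*

The idea is that an asymmetric link shifts the midpoint of two agents by $\pm\varepsilon/2$ times each change in their difference. The signs can be chosen freely. Unless the difference has bounded variation, the pair can therefore be moved arbitrarily far from the third agent. We show that bounded variation is incompatible with low rank, except in case (b). The norm in Step 4 adapts a construction of Vladimirov, Elsner and Beyn [15] for linear inclusions.

*Proof.* Assume that (a) fails. Graphs can be inserted on short intervals, so every signal in $\mathcal F_\varepsilon$ on an interval $[0,kT]$ has a transition matrix with $\rho\le1$. The empty graph shows that no multiplier has modulus greater than one.

**Step 1: Reduction to one factor.** Let $\lambda_1,\dots,\lambda_{n_A}$ be the multipliers of modulus one. The closure of $\{(\lambda_1^k,\dots,\lambda_{n_A}^k):k\ge1\}$ is a compact abelian Lie group, and so has finitely many components. After replacing $T$ by a multiple, we may assume that it is connected.

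Let $U(t)$ be the fundamental matrix of $\dot x=A(t)x$ with $U(0)=I$. Put
$$\Gamma=U(T),\qquad G(t)=\mu U(t)^{-1}F(t)U(t).$$
In the moving coordinates $\tilde x_i=U^{-1}x_i$ we have
$$\dot{\tilde\delta}=-(\bar L(t)\otimes G(t))\tilde\delta,\qquad \delta(kT)=(I\otimes\Gamma^k)\tilde\delta(kT),\qquad G(t+T)=\Gamma^{-1}G(t)\Gamma. \tag{5}$$

Take the factors of the family $\{\Gamma\}\cup\{G(t):t\in\mathbb R\}$. In each factor, let $E$ be the spectral subspace of $\Gamma$ for the unit circle. The dimensions of these spaces add up to $n_A$, while the ranks of the blocks of $G(t)$ add up to less. For each $t$, some factor therefore satisfies
$$K(t):=E\cap\ker G(t)\ne\{0\}.$$
For a given factor this is a closed condition on $t$. There are finitely many factors, so one satisfies it on an open interval $J_0\subset(0,T)$.

From now on all matrices refer to this factor. By block triangularity, its transition matrices also have $\rho\le1$, and it suffices to prove failure of consensus in it. If $G\equiv0$, consensus fails for every network. Assume therefore that $G\not\equiv0$.

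**Step 2: Boundedness.** Use the coordinates $p=\tilde x_1-\tilde x_2$ and $q=\tilde x_2-\tilde x_3$. The nonempty graphs of $\mathcal F_\varepsilon$ give
$$\bar L=\begin{bmatrix}1&0\\-\frac{1-\zeta}2&0\end{bmatrix},\qquad \bar L=\begin{bmatrix}0&-\frac{1+\zeta}2\\0&1\end{bmatrix},\qquad\zeta=\pm\varepsilon .$$
These four matrices span $\mathbb C^{2\times2}$.

The maps $\delta(0)\mapsto\delta(kT)$ form a semigroup, whose span $\mathcal A$ is an algebra. It contains $I\otimes\Gamma$, and hence its inverse. One link active on $[t,t+h]\subset[0,T]$ gives the element
$$(I\otimes\Gamma)\big(I-h\bar L\otimes G(t)+o(h)\big).$$
Together with (5), this shows that $\mathcal A$ contains $X\otimes G(t)$ for all $X\in\mathbb C^{2\times2}$ and all $t$.

The products of $\Gamma$ and the $G(t)$ that contain at least one $G(t)$ span a nonzero two-sided ideal of the full matrix algebra. They therefore span that algebra. Hence $\mathcal A$ is also a full matrix algebra, and the semigroup is bounded by Lemma 2.

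In particular, $\Gamma$ is power bounded. Let $\Pi$ be the spectral projection onto $E$, and let $|\cdot|$ be a Hermitian norm on $E$ for which $\Gamma|_E$ is unitary. Then $\Gamma^k\to\Pi$ along a subsequence. By Step 1, the closure of the positive powers of $\Gamma|_E$ is a torus. Thus $\Gamma|_E=e^Z$, where $e^{\theta Z}$ belongs to this closure for every real $\theta$.

**Step 3: Bounded variation.** Switch the link $(1,2)$ by a compactly supported signal $u(t)\in\{0,1\}$, with asymmetry $\zeta(t)=\pm\varepsilon$. Leave agent 3 isolated. For $z=q+p/2$ we obtain
$$\dot p=-uGp,\qquad \dot z=\tfrac12\zeta\,\dot p .$$
The trajectory $p$ does not depend on $\zeta$. Take $z(0)=0$, and let $kT$ lie beyond the support of $u$. Step 2 gives
$$\Big|\int_0^\infty\zeta\,\Pi\dot p\,dt\Big|=2|\Pi\Gamma^kz(kT)|\le c\|p(0)\|,$$
with $c$ independent of $u$ and $\zeta$. Let $\zeta/\varepsilon$ approximate the sign of each real coordinate of $\Pi\dot p$ in turn. It follows that, uniformly in $u$,
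$$\int_0^\infty|\Pi\dot p|\,dt\le c'\|p(0)\| . \tag{6}$$

**Step 4: A norm that bounds each displacement.** Let $Y_u$ be the map $p(0)\mapsto p(\infty)$. Define
$$\nu(v)=\sup_u\Big\{\int_0^\infty|\Pi\dot p|\,dt+|\Pi Y_uv|\Big\},\qquad p(0)=v .$$
By (6), $\nu$ is a finite seminorm. Since $\nu(v)\ge|\Pi v|$, it is a norm on $E$.

If $u$ vanishes after $kT$, any other signal can be appended at that time. By (5) and the unitarity of $\Gamma|_E$,
$$\nu(v)\ge|\Pi(v-Y_uv)|+\nu(\Gamma^kY_uv).$$
Taking $u=0$ shows that $\Gamma$ does not increase $\nu$. Neither do $e^{\theta Z}$ and $e^{-\theta Z}$, so both preserve $\nu$ on $E$. For general $u$, letting $\Gamma^k\to\Pi$ gives
$$\nu(v)-\nu(\Pi Y_uv)\ge|v-\Pi Y_uv|,\qquad v\in E. \tag{7}$$

A linear functional $\varphi$ on $E$ *supports* $v$ if $\varphi(v)=\nu(v)$ and $|\varphi(w)|\le\nu(w)$ for all $w\in E$. Every $v\in E$ has a supporting functional, by the Hahn–Banach theorem. For a $\Gamma$-invariant subspace $V\subset E$, call a linear map $D:V\to E$ *admissible* if
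$$\operatorname{Re}\varphi(Dv)\ge|Dv|\quad\text{whenever $v\in V$ and $\varphi$ supports $v$.}$$
Admissible maps form a closed cone. By (7), this cone contains $(I-\Pi Y_u)|_V$ for every $u$.

**Step 5: Kernels of admissible maps cannot move.** Let $D(\theta)$ be a $C^1$ family of admissible maps on an open interval. Then
$$D(\theta_0)v=0\quad\Longrightarrow\quad D'(\theta_0)v=0. \tag{8}$$
Indeed, let $\varphi$ support $v$. The nonnegative function $\operatorname{Re}\varphi(D(\theta)v)$ vanishes at $\theta_0$, so it is $o(|\theta-\theta_0|)$. It also dominates $|D(\theta)v|$, which proves (8). There are two consequences.

*(i) The kernel of an admissible map $D$ is $\Gamma$-invariant.* The group $e^{\theta Z}$ preserves $V$, $\nu$ and $|\cdot|$. Hence the maps $e^{-\theta Z}De^{\theta Z}$ are admissible. By (8), $Dv=0$ implies $DZv=0$, and $\Gamma|_E=e^Z$.

*(ii) A $C^1$ admissible family of constant rank has a constant kernel.* The orthogonal projection $P(\theta)$ onto the kernel is $C^1$. Differentiating $DP=0$ and using (8) gives $DP'=0$, so $P'=PP'$. Taking adjoints gives $P'=P'P$. Hence $P'=PP'P$, which is zero because $P^2=P$.

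**Step 6: Modes that the coupling cannot change.** For an open interval $J\subset J_0$, let $V_J$ be the smallest $\Gamma$-invariant subspace containing every $K(t)$, $t\in J$. Choose $J$ to minimize $\dim V_J$, and put $V=V_J\ne\{0\}$. Then $V_{J'}=V$ for every open subinterval $J'\subset J$.

Let $\Omega=\bigcup_{l\ge0}(J+lT)$. We claim that
$$\Pi G(t_m)\cdots G(t_1)|_V=0\quad\text{for all $m\ge1$ and all $t_1\le\dots\le t_m$ in $\Omega$.} \tag{9}$$

Suppose not, and let $m$ be the least length for which (9) fails. For times $t_1<\dots<t_k$ in $\Omega$ and numbers $\eta_1,\dots,\eta_k>0$, let $D$ be the part of
$$-\Pi\,e^{-\eta_kG(t_k)}\cdots e^{-\eta_1G(t_1)}\big|_V$$
that is homogeneous of degree $m$ in $\eta$.

Every such $D$ is admissible. To see this, let $u_h$ be the indicator of $\bigcup_j[t_j,t_j+h\eta_j]$. For small $h$, these intervals are disjoint and lie in $\Omega$. In the Peano–Baker series of $\Pi Y_{u_h}|_V$, the terms of orders $1,\dots,m-1$ vanish by the choice of $m$. Therefore
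$$D=\lim_{h\downarrow0}h^{-m}(I-\Pi Y_{u_h})|_V .$$

Some such $D$ is nonzero. By continuity, (9) fails at distinct times. For these times and $k=m$, the coefficient of $\eta_1\cdots\eta_m$ is, up to sign, the nonzero product in (9).

Choose data with $D\ne0$ and $k$ as small as possible. The terms of $D$ that do not involve $\eta_1$ sum to the map associated with the remaining $k-1$ times, which is zero. Every other term has $G(t_1)$ as its rightmost factor. With all data except $t_1$ fixed, we thus have
$$D(t_1)=X(t_1)G(t_1)|_V \tag{10}$$
for some matrix function $X$.

Let $t_1$ vary in a small interval $J'+lT$, with $J'\subset J$, on which the times remain ordered and $D$ has constant nonzero rank. By Step 5, $\ker D(t_1)$ is one fixed $\Gamma$-invariant subspace. By (5) and (10), it contains $\Gamma^{-l}K(t)$ for every $t\in J'$. It therefore contains $V_{J'}=V$. This contradicts $D\ne0$ and proves (9).

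**Step 7: Conclusion.** Consider any network whose links are active only in $\Omega$, and take a nonzero $\tilde\delta(0)\in\mathbb C^{N-1}\otimes V$. By (9) and the Peano–Baker series for (5),
$$(I\otimes\Pi)\tilde\delta(t)=\tilde\delta(0)\quad\text{for all }t\ge0.$$
Since $\Gamma|_E$ is unitary, $\delta(kT)$ does not tend to zero. This is (b).

If $A$ and $F$ are analytic, the product in (9) is analytic in $(t_1,\dots,t_m)$ and vanishes on an open set. It then vanishes identically, and the same argument applies to every network. ∎

### B. The Minimum Rank

We return to time-invariant designs.

**Theorem 4.** *Under A1, there is a design of rank $n$ that generates $(S,R)$ and reaches consensus for every $\mu>0$ and every jointly rooted Markov topology. Conversely, fix $\mu>0$ and $0<\varepsilon\le1$. Every design of rank less than $n$ that generates $(S,R)$ fails for some Markov topology on three agents whose graphs are $\varepsilon$-symmetric and whose union is undirected and connected.*

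*Proof.* Take $F_0=I$, as in [2]. Each coordinate of $e^{-St}w_i$ obeys the scalar consensus equation. Its transition matrices are stochastic with positive diagonal, and do not increase the seminorm $\max_i v_i-\min_i v_i$.

With positive probability, $[0,1]$ splits into $N-1$ intervals in each of which every mode is active. In that event the column of a root is positive, and the seminorm contracts strictly. Hence (4) holds for the disagreement. The polynomial growth of $e^{St}$ does not affect exponential convergence.

For the converse, Lemma 1 gives $n_A\ge n$, so Theorem 3 applies. If no network reaches consensus, take the fixed undirected path. Otherwise (a) holds. The family $\mathcal F_\varepsilon$ is closed under reversal, so Lemma 4 supplies the required topology. ∎

**Remark 2.** Three agents are needed for the jump. With two agents only $a_{12}+a_{21}$ enters (2), so rank $m_a$ suffices by Theorem 2. Disconnection is not needed. Adding a small multiple of the complete graph at all times preserves both $\varepsilon$-symmetry and the instability in (a).

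### C. Periodic Gains and General Nonlinear Controllers

**Corollary 1.** *Fix $\mu>0$ and $0<\varepsilon\le1$. In each case below, the stated failure occurs for some periodic signal in $\mathcal F_\varepsilon$ that uses all five graphs.*

1. *Let $A,F,H$ be $C^1$ and $T$-periodic, and let them generate a pair $(S,R)$ satisfying A1. If $\operatorname{rank}F(t)<n$ for all $t$, consensus fails.*
2. *Let $f$ and $h$ be $C^2$, with $h$ taking values in $\mathbb R^r$, and consider*
$$\dot x_i=f(x_i,v_i),\qquad v_i=-\mu\sum_ja_{ij}(t)\big(h(x_i)-h(x_j)\big).$$
*Suppose that $\dot x=f(x,0)$ has a constant or periodic solution $x^*$ with more than $r$ multipliers of modulus at least one. Then no estimate $\|\delta(t)\|\le ce^{-\gamma t}\|\delta(0)\|$, with $\gamma>0$, holds for all initial states near $\mathbf 1\otimes x^*(0)$.*

*Proof.* Both alternatives of Theorem 3 give such a signal without consensus. In case (b), activate the four nonempty graphs within $J$ and repeat periodically.

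For part 1, choose an initial state $x(w)$, linear in $w$, with output $Re^{St}w$. By A1, this output tends to zero only if $w=0$. An $n$-dimensional subspace therefore meets the stable subspace trivially, so $n_A\ge n$.

For part 2, apply Theorem 3 to $A=\partial_xf(x^*,0)$ and $F=\partial_vf(x^*,0)\,\partial_xh(x^*)$. If the estimate held, differentiation with respect to the initial state would give the same estimate for (2), which is impossible. ∎

## VI. Numerical Example

### A. Minimum Ranks

Theorems 1, 2 and 4 give the following values when every coupling strength is allowed.

| Common output | Fixed undirected | Fixed directed | Balanced switching | Balanced union only |
|---|---|---|---|---|
| $k$ independent constants | $k$ | $k$ | $k$ | $k$ |
| Scalar polynomial of degree below $k$ | $\lceil k/2\rceil$ | $k$ | $k$ | $k$ |
| Scalar bias and $h$ distinct frequencies | $1$ | $1$ | $1$ | $2h+1$ |

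The first row is the setting of [1], where the four problems have the same answer.

### B. Switching Directed Topology

Consider three oscillators with the rank-one coupling
$$\ddot y_i=-y_i-\mu\sum_ja_{ij}(t)(\dot y_i-\dot y_j).$$
While a link $(i,j)$ of $\mathcal F_\varepsilon$ is active, the difference $d=y_i-y_j$ obeys $\ddot d+\mu\dot d+d=0$. With $\bar y=(y_i+y_j)/2$, the quantity $\bar y-\zeta d/2$ oscillates freely.

Keep the link active for time $\pi$ and let $\mu\to\infty$. The transition matrix converges. Its limit maps states at rest to states at rest, with $d\mapsto d$ and $\bar y\mapsto-\bar y+\zeta d$. Using $\zeta$ and then $-\zeta$ therefore shifts both agents by $-2\zeta d$, while the third agent returns to its position.

Apply this to link $(1,2)$ starting with $\zeta=-\varepsilon$, and then to link $(2,3)$ starting with $\zeta=\varepsilon$. Over the period $4\pi$, the vector $(y_1-y_2,\,y_2-y_3)$ is multiplied by
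$$\begin{bmatrix}1&2\varepsilon\\0&1\end{bmatrix}\begin{bmatrix}1&0\\2\varepsilon&1\end{bmatrix},$$
whose spectral radius is $(\varepsilon+\sqrt{1+\varepsilon^2})^2>1$. By continuity, the network diverges for all sufficiently large finite $\mu$.

For weights $0.505$ and $0.495$, the limiting factor is about $1.0202$ per period, although the time-averaged graph is undirected. With both weights equal to $0.5$, the passivity argument of Theorem 2 gives consensus for every $\mu>0$.

## VII. Conclusions and Discussions

We have computed the minimum rank of time-invariant linear consensus designs of arbitrary order, for fixed and Markov switching topologies. The minima are attained for heterogeneous nonlinear agents satisfying A2. Under balanced switching, modes at different frequencies can share one signal. Under any positive switching asymmetry, the rank must equal the total number of modes.

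The lower bounds concern state consensus of identical closed-loop agents whose controllers do not know the active graph. The destabilizing signal depends on the design, on $\mu$ and on $\varepsilon$. We give no bound on its period or dwell time, or on the number of Markov states. The minimum rank under prescribed bounds on these quantities is not determined here, and aperiodic or nonsmooth controllers are not covered.

## References

[1] D. H. Nguyen, "Minimum-rank dynamic output consensus design for heterogeneous nonlinear multi-agent systems," arXiv:1605.03651, 2016.

[2] L. Scardovi and R. Sepulchre, "Synchronization in networks of identical linear systems," *Automatica*, vol. 45, 2009; arXiv:0805.3456.

[3] S. E. Tuna, "Synchronizing continuous-time neutrally stable linear systems via partial-state coupling," arXiv:0801.3185, 2008.

[4] S. E. Tuna, "Conditions for synchronizability in arrays of coupled linear systems," *IEEE Trans. Autom. Control*, vol. 54, 2009; arXiv:0811.3530.

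[5] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, 2023; arXiv:2203.11708.

[6] J. Hansson and E. Tegling, "A closed-loop design for scalable high-order consensus," in *Proc. IEEE Conf. Decision and Control*, 2023.

[7] Y. Su and J. Huang, "Stability of a class of linear switching systems with applications to two consensus problems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[8] K. You, Z. Li, and L. Xie, "Consensus condition for linear multi-agent systems over randomly switching topologies," *Automatica*, vol. 49, 2013.

[9] Y. Chen, T. Liu, and J. Huang, "Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems," arXiv:2602.07975, 2026.

[10] S. Koo, J. G. Lee, and H. Shim, "On stability of a distributed observer over switching networks: The case of commutative coupling," arXiv:2609.26065, 2026.

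[11] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[12] P. Wieland, R. Sepulchre, and F. Allgöwer, "An internal model principle is necessary and sufficient for linear output synchronization," *Automatica*, vol. 47, 2011.

[13] H. Radjavi and P. Rosenthal, *Simultaneous Triangularization*. Springer, 2000.

[14] O. L. V. Costa, M. D. Fragoso, and M. G. Todorov, *Continuous-Time Markov Jump Linear Systems*. Springer, 2013.

[15] A. Vladimirov, L. Elsner, and W.-J. Beyn, "Stability and paracontractivity of discrete linear inclusions," *Linear Algebra Appl.*, vol. 312, 2000.
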